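\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ins}{\mathrm{ins}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Insensitive Resource Pooling in Egalitarian Processor Sharing Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Poisson arrivals of unseen size are dispatched to heterogeneous processor sharing servers with infinite buffers. For a fixed set of servers, an explicit policy that knows the load is shown to attain in heavy traffic the mean population of a single pooled server, uniformly over all size distributions with a given mean. The policy simulates an exactly insensitive system whose servers may be slowed down. The least linear holding cost of such systems is determined to second order in heavy traffic.
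\end{abstract}

\section{Introduction}

Borkar and Pattathil \cite{BP} study the routing of jobs to heterogeneous processor sharing servers with linear holding costs and propose a Whittle index policy for it (see also \cite{AGV}). In their model a job's chance of completion does not depend on the service it has received. Yet a principal reason for using processor sharing is its behavior when this assumption fails: a single server at load $\rho$ holds $\rho/(1-\rho)$ jobs on average, whatever the size distribution. We ask whether a dispatcher can make several servers perform like that one server for all size distributions at once.\\

\noindent The two halves of this requirement have been met separately. For exponential sizes, joining the shortest queue pools the servers in heavy traffic \cite{FS}. Simulations suggest that it is nearly insensitive to the size distribution \cite{GHSW}, \cite{GW}, but we know of no proof of pooling that is uniform in the distribution. Exactly insensitive dynamic routing is available when jobs may be rejected \cite{BJP}, \cite{Comte}, \cite{JP}. Without rejection, Jonckheere \cite{Jon} showed that the best insensitive routing to servers of fixed speed is static. With $I$ identical servers, static routing holds $I$ times as many jobs as the pooled server.\\

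\noindent We show that this loss can be avoided. For Poisson arrivals at load $1-\eps$ and $I$ servers of arbitrary speeds with $I^2\eps\le 1/8$, we give a policy that holds on average at most
$$\frac{1+6(I^2\eps)^{1/3}}{\eps}$$
jobs for \emph{every} size distribution of the given mean, infinite variance included. No policy blind to sizes does better than $(1-\eps)/\eps$ in the exponential case, so ours is asymptotically minimax for the mean population. It sees no size in advance, rejects and moves no job, and leaves the servers unchanged. The key is that the negative result of \cite{Jon} disappears once servers may be slowed down, and that the slowing need only take place in a simulation run by the dispatcher.\\

\noindent Two ingredients are borrowed. Balancing routing and service rates jointly, and the resulting linear program, come from \cite{JV}, \cite{LV}. Bounding a network by a slower insensitive one is the method of \cite{BPbounds}, and emulating an insensitive network is that of \cite{SWZ}. Our contribution is an explicit solution of the linear program that pools the servers, together with matching lower bounds.\\

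\noindent Section 2 formulates the problem and Section 3 reduces the design of a policy to a linear inequality, whose solutions are studied in Section 4. Section 5 contains the pooling theorem and three complements: the optimal insensitive cost to second order in heavy traffic, the sharp limit $I=o(\eps^{-1/2})$ on the number of identical servers that can be pooled insensitively, and pooling under connected compatibility constraints. Section 6 compares our policy with others, including those that know the size distribution. Section 7 evaluates the bound and Section 8 lists open questions. The two longer proofs are in the Appendix.

\section{The Model}

There are $I$ servers with capacities $q_i>0$ and holding costs $C_i>0$. Jobs arrive as a Poisson process. Their sizes are i.i.d.\ with a law $G$ in the set $\G$ of all laws on $[0,\infty)$ with mean one. We choose the unit of time so that $\sum_i q_i=1$, and write the arrival rate as $\rho=1-\eps\in(0,1)$. Each job is sent on arrival to one server and stays there until it is complete. When server $i$ holds $x_i$ jobs, it serves each at rate $q_i/x_i$. The slotted model of \cite{BP} leads to the case of exponential $G$ as the slot length tends to zero.\\

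\noindent A policy $\Pi$ is \emph{admissible} if it routes each job using only the arrival times so far, its earlier decisions, the departure times of the jobs that have left, and independent randomization. It may depend on $q$, $C$ and $\rho$. The system starts empty and $X_i(t)$ denotes the number of jobs at server $i$. We are interested in
$$J(\Pi,G)=\limsup_{T\uparrow\infty}\frac1T\int_0^T\sum_iC_i\,\E X_i(t)\,dt,\qquad J^*=\inf_\Pi\sup_{G\in\G}J(\Pi,G).$$
We write $L$ in place of $J$ when all $C_i=1$. Throughout, $\N=\{0,1,\dots\}$, the $e_i$ are the unit vectors, and $|x|=\sum_ix_i$, even if some $x_i$ is negative.

\begin{lemma}\label{mm1}
$L^*\ge\rho/\eps$.
\end{lemma}
\begin{proof}
Let $G$ be exponential. Under any admissible policy departures occur with total intensity $\sum_iq_i1\{X_i>0\}\le1$. Hence $|X|$ can be coupled above an M/M/1 queue with rates $\rho$ and $1$.
\end{proof}

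\section{The balance equation}

A \emph{scheme} is an auxiliary system in which servers may be slowed down. In state $x\in\N^I$ it sends an arrival to server $i$ with probability $r_i(x)$, where $\sum_ir_i(x)=1$. A nonempty server $i$ works at a speed $\phi_i(x)\in(0,q_i]$, shared equally among its jobs. The scheme is \emph{insensitive with law $f$} if the probability $f$ on $\N^I$ is stationary for the queue lengths under every choice of mean one size laws, one for each server. We use the following characterization (\cite{Zachary}, Theorem 2 and Example 2, extending \cite{BPins}): a scheme is insensitive with law $f$ if and only if
\begin{equation}\label{balance}
\rho\,r_i(x)f(x)=\phi_i(x+e_i)f(x+e_i)\qquad\forall\,x\in\N^I,\ \forall\, i.
\end{equation}
Let $J_\ins$ be the infimum of the cost $\sum_x(C\cdot x)f(x)$ over insensitive schemes.

Extend $f$ by zero to $\Z^I$ and set $Pf(x)=\sum_iq_if(x+e_i)$. Call a probability $f$ on $\N^I$ \emph{feasible} if
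\begin{equation}\label{feasible}
Pf\ge\rho f.
\end{equation}

\begin{lemma}\label{lp}
The law of an insensitive scheme is feasible, and every feasible $f$ that is positive on $\N^I$ is the law of an insensitive scheme. Any feasible law with finite means is a limit of positive feasible laws with converging means. Thus $J_\ins$ is the infimum of the cost over feasible laws.
\end{lemma}
\begin{proof}
For the first claim, sum (\ref{balance}) over $i$ and use $\phi_i\le q_i$. For the second, take
\begin{equation}\label{rates}
r_i(x)=\frac{q_if(x+e_i)}{Pf(x)},\qquad \phi_i(x+e_i)=q_i\,\frac{\rho f(x)}{Pf(x)}.
\end{equation}
For the third, mix $f$ with a small multiple of the feasible law $\eps^I\rho^{|x|}$.
\end{proof}

The next lemma transfers the performance of a scheme to the original system, whose servers always work at full speed.

\begin{lemma}\label{shadow}
For every insensitive scheme with law $f$ there is an admissible policy such that, for all $G\in\G$ and all $i$,
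$$\limsup_{T\uparrow\infty}\frac1T\int_0^T\E X_i(t)\,dt\le\sum_xx_if(x).$$
In particular $J^*\le J_\ins$.
\end{lemma}
\begin{proof}
Run the scheme from the empty state on the same arrivals and sizes as the real system. Let $Y(t)$ be its queue length vector, and send each real job to the server chosen by the scheme. We claim that every job has at all times received at least as much service in the real system as in the scheme. While this holds, each job present in the real system is present in the scheme. Then $X_i\le Y_i$, and its real service rate $q_i/X_i$ is at least $\phi_i(Y)/Y_i$. The claim follows by induction over the arrival and departure epochs.

A job therefore leaves the scheme no earlier than it leaves the real system. By then the dispatcher knows its size, which is the integral of $q_i/X_i$ over its stay. So $Y(t)$ can be computed from the observations, and the policy is admissible.

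The scheme, with the residual sizes included in its state, is a Markov process that has a stationary distribution with marginal $f$. From any state it empties with positive probability, because its speeds are positive and arrivals may pause. The empty state is thus an accessible atom, the stationary distribution is unique, and the cycles between emptyings have finite mean. By the renewal reward theorem the time average of $\E Y_i(t)$ converges to $\sum_xx_if(x)$.
\end{proof}

\section{Structural properties of the stationary law}

For feasible $f$, the function
$$d=(Pf-\rho f)/\eps$$
is a probability on $\Z^I$, which we call the \emph{defect} of $f$. Its mass inside $\N^I$ records slowing and its mass outside records idleness. Let $Y$ and $V$ have laws $f$ and $d$. Note that $V_i\ge-1$ and $|V|\ge-1$. Let $\xi$ be independent of $Y$ and equal to $e_i$ with probability $q_i$.

\begin{lemma}\label{structure}
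Let $f$ be feasible with $\E|Y|<\infty$. Then:
\begin{enumerate}
\item $|Y|$ has the law of $|V|+R$, where $R$ is independent of $V$ and $\PP(R=j)=\eps\rho^{j-1}$ for $j\ge1$;
\item $\E Y_i=q_i/\eps+\E V_i$;
\item if all $q_i=1/I$, then $\PP(|Y|\le k)\le\big(4(1+k/I)\sqrt\eps\,\big)^I$ for all real $k\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The law of $Y-\xi$ is $Pf=\rho f+\eps d$. Taking means gives the second claim. Summing over $|x|=k$ gives
$$\PP(|Y|=k+1)=\rho\,\PP(|Y|=k)+\eps\,\PP(|V|=k),\qquad k\ge-1,$$
and the first claim follows by iteration.

For the third, average $P^jf\ge\rho^jf$ over a Poisson number $j$ with mean $sI$. This yields $\E f(x+N)\ge e^{-\eps sI}f(x)$, where $N$ has independent Poisson coordinates with mean $s$. By Fourier inversion, each coordinate takes any given value with probability at most
$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-s(1-\cos u)}du\le\frac1{2\pi}\int_\R e^{-2su^2/\pi^2}du=\sqrt{\frac{\pi}{8s}}.$$
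Since $f$ has mass one, the choice $s=1/(2\eps)$ gives $f(x)\le(e\pi\eps/4)^{I/2}$. At most $(e(1+k/I))^I$ points of $\N^I$ have $|x|\le k$, and $e\sqrt{e\pi/4}<4$.
\end{proof}

Pooling thus amounts to finding a feasible law with $\E|V|=o(1/\eps)$. We construct one supported in a thin tube around the ray through $q$. For an integer $w\ge2$ put
$$\theta=\frac\pi w,\qquad\kappa=1-\cos\theta,\qquad v=\frac{\sin\theta}\theta,\qquad g(y)=\sin(\theta y)\,1\{0\le y\le w\}.$$

\begin{lemma}\label{sine}
Let $a_1,\dots,a_n>0$ have sum $a$, let $\eta\in\R$, and define
$$m(x)=\int_0^\infty e^{(a\kappa-\eta)t}\prod_{i=1}^ng(x_i-va_it)\,dt,\qquad x\in\Z^n.$$
Then $\sum_ia_im(x+e_i)\ge(a-\eta)m(x)$ for all $x$.
\end{lemma}
\begin{proof}
For $y\notin\{0,w\}$ we have
\begin{equation}\label{onestep}
g(y+1)\ge(1-\kappa)g(y)+vg'(y).
\end{equation}
Indeed, outside $[0,w]$ the right side is zero. Inside it is $\sin(\theta(y+1))$, which equals $g(y+1)$ if $y+1\le w$ and is negative otherwise.

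The function $F_x(t)=\prod_ig(x_i-va_it)$ is nonnegative, Lipschitz and compactly supported. By (\ref{onestep}) and the product rule, for almost every $t$,
$$\sum_ia_iF_{x+e_i}(t)\ge a(1-\kappa)F_x(t)-F_x'(t).$$
Multiply by $e^{(a\kappa-\eta)t}$ and integrate by parts to get
$$\sum_ia_im(x+e_i)\ge a(1-\kappa)m(x)+F_x(0)+(a\kappa-\eta)m(x).$$
As $F_x(0)\ge0$, this proves the lemma.
\end{proof}

\begin{lemma}\label{tube}
Let $w>\pi/\sqrt\eps$ be an integer. Then
\begin{equation}\label{fw}
f_w(x)\ \propto\ \int_0^\infty e^{-(\eps-\kappa)t}\prod_{i=1}^Ig(x_i-vq_it)\,dt
\end{equation}
defines a feasible law, under which $\E Y_i<q_i/(\eps-\pi^2/w^2)+w$.
\end{lemma}
\begin{proof}
For $y\ge0$ and $\varphi=\lceil y\rceil-y$,
$$S(y):=\sum_{k\in\N}g(k-y)=\sum_{j=0}^{w-1}\sin(\theta(j+\varphi))=\frac{\cos(\theta(\varphi-1/2))}{\sin(\theta/2)}.$$
So $S$ is positive, bounded and Lipschitz, and $|(\log S)'|\le\theta\tan(\theta/2)$ a.e. Since $2\kappa<\theta^2<\eps$, the integrand in (\ref{fw}) can be normalized to the joint law of a pair $(Y,T)$ in $\N^I\times[0,\infty)$. Feasibility is Lemma \ref{sine} with $a_i=q_i$ and $\eta=\eps$.

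The density of $T$ is proportional to $e^{-(\eps-\kappa)t}\prod_iS(vq_it)$. Its logarithmic derivative is at most
$$-(\eps-\kappa)+v\theta\tan(\theta/2)=-(\eps-2\kappa).$$
Hence $T$ is stochastically smaller than an exponential variable of rate $\eps-2\kappa$, and this rate exceeds $\eps-\pi^2/w^2$. Finally $Y_i\le vq_iT+w$ and $v<1$.
\end{proof}

\section{Resource pooling}

Our main result follows by combining these lemmas.

\begin{theorem}\label{main}
For all $I$, $q$, $\rho<1$ and every integer $w>\pi/\sqrt\eps$, there is an admissible policy such that, for every $G\in\G$ and every $i$,
\begin{equation}\label{bound}
\limsup_{T\uparrow\infty}\frac1T\int_0^T\E X_i(t)\,dt\le\frac{q_i}{\eps-\pi^2/w^2}+w.
\end{equation}
There is also an insensitive scheme whose mean queue lengths obey this bound. If $I^2\eps\le1/8$, then
\begin{equation}\label{minimax}
\frac{1-\eps}\eps\le L^*\le L_\ins\le\frac{1+6(I^2\eps)^{1/3}}\eps.
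\end{equation}
\end{theorem}
\begin{proof}
The inequality in Lemma \ref{tube} is strict, so it also holds for the positive feasible law $f(x)=(1-\zeta)f_w(x)+\zeta\eps^I\rho^{|x|}$ when $\zeta>0$ is small. Lemmas \ref{lp} and \ref{shadow} provide the scheme and the policy.

Let $u=(I^2\eps)^{1/3}\le1/2$ and $w=\lceil3(I\eps^2)^{-1/3}\rceil$. Then $\pi^2/(w^2\eps)\le1.1u$ and $Iw\eps\le3u+u^3$. Summing the bounds over $i$ gives
$$\eps L_\ins\le(1-1.1u)^{-1}+3u+u^3\le1+6u.$$
The lower bound is Lemma \ref{mm1}.
\end{proof}

The policy sends a job to server $i$ with probability proportional to $q_if(Y+e_i)$, where $Y$ is the simulated state. By (\ref{fw}), each of these weights requires a one dimensional integral of a product with one factor per server.\\

\noindent We next find how close an insensitive scheme can come to the pooled server. For $x\in\R^I$ let
$$\psi(x)=\sum_iC_i\Big(x_i-q_i\min_j\frac{x_j}{q_j}\Big),\qquad\Gamma=\inf_{b\in\R^I}\E\,\psi(b+W),$$
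where the $W_i$ are independent centered Gaussians with variances $q_i$. For $I\ge2$ we have $\Gamma>0$, since $\psi(x)$ is at least a positive multiple of the distance between $x_1/q_1$ and $x_2/q_2$. For identical servers with unit costs, convexity and symmetry show that $\Gamma$ is $\sqrt I$ times the expected maximum of $I$ independent standard Gaussians.

\begin{theorem}\label{second}
Fix $I\ge2$, $q$ and $C$. As $\eps\downarrow0$,
$$J_\ins=\frac{\sum_iC_iq_i}\eps+(\Gamma+o(1))\sqrt{\frac{\log(1/\eps)}{2\eps}}.$$
\end{theorem}

This is proved in the Appendix. The next result shows that the dependence of (\ref{minimax}) on $I^2\eps$ cannot be removed within the class of insensitive schemes.

\begin{theorem}\label{many}
Let all $q_i=1/I$. For every $I$ and every $\rho\in[1/2,1)$,
$$\max\Big(\frac\rho\eps,\ \frac I{32\sqrt\eps}\Big)\le L_\ins\le\frac2\eps+\frac{6I}{\sqrt\eps}.$$
Along any sequence of such systems with $\eps\to0$, we have $\eps L_\ins\to1$ if and only if $I^2\eps\to0$.
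\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{main} with $w=\lceil\pi\sqrt{2/\eps}\,\rceil$, and $L_\ins\ge L^*\ge\rho/\eps$. Let $f$ be feasible with $\E|Y|=I\ell<\infty$. Summing (\ref{feasible}) over $\N^I$ gives $\sum_iq_i\PP(Y_i\ge1)\ge\rho$, so $\ell\ge1/2$. Markov's inequality and Lemma \ref{structure}(3) give
$$\tfrac12\le\PP(|Y|\le2I\ell)\le\big(4(1+2\ell)\sqrt\eps\big)^I\le(16\ell\sqrt\eps)^I,$$
whence $\ell\ge1/(32\sqrt\eps)$.

If $I^2\eps\to0$, apply (\ref{minimax}). Otherwise $I^2\eps\ge c>0$ along a subsequence, on which $I\to\infty$ and $(\eps/2)^{1/I}\to1$. By Lemma \ref{structure}(1), $\Delta:=\E|Y|-\rho/\eps$ is the mean of the nonnegative variable $|V|+1$, and
$$\PP(|Y|\le2\Delta)\ge\PP(|V|+1\le2\Delta)\,\PP(R=1)\ge\eps/2.$$
Lemma \ref{structure}(3) now gives $4(1+2\Delta/I)\sqrt\eps\ge1-o(1)$. Hence $\eps\Delta\ge(1-o(1))\sqrt c/8$, uniformly in $f$, and $\eps L_\ins$ does not tend to $1$.
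\end{proof}

Finally, suppose that jobs come in finitely many independent Poisson streams. Stream $k$ has rate $\rho a_k$, its own size law $G_k\in\G$, and its own set of permitted servers. The dispatcher sees the stream of each job, and the supremum in $L^*$ is now over all $(G_k)$. The hypothesis below is the usual complete resource pooling condition (cf.\ \cite{HL}).

\begin{theorem}\label{graph}
Suppose there are numbers $a_{ki}\ge0$, zero on forbidden pairs, with $\sum_ia_{ki}=a_k$ and $\sum_ka_{ki}=q_i$, such that the pairs with $a_{ki}>0$ form a connected bipartite graph on the streams and servers. With these data fixed, $\eps L^*\to1$ as $\eps\downarrow0$.
\end{theorem}

The proof, also in the Appendix, gives each stream a tube of its own.

\section{Other Policies for Comparison}

\subsection{Policies that know the size distribution}

The policy of Theorem \ref{main} ignores the costs. With exponential sizes one would instead keep the expensive queues short and store nearly all jobs at the cheapest server (see \cite{TW} for threshold rules of this kind). For general sizes this is impossible, even if $G$ is known. The reason is familiar from the single server queue \cite{ZB}: a very large job receives only the capacity that small jobs leave over.

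\begin{theorem}\label{all}
For $\rho\in(1/2,1)$,
$$J^*\ge\sup_{G\in\G}\inf_\Pi J(\Pi,G)\ge\frac1{4\rho\eps}\sum_iC_iq_i(q_i-\eps).$$
Hence $\limsup_{\eps\downarrow0}J_\ins/J^*\le4/\min_iq_i$ for fixed $q$ and every fixed $C$.
\end{theorem}
\begin{proof}
Let $p=\eps/\rho<1$ and $b>1$. Let a job be \emph{large}, of size $b$, with probability $p/b$, and otherwise \emph{small}, of size $(1-p)/(1-p/b)<1$. Large jobs arrive at rate $\eps/b$ and small jobs bring work at rate $1-2\eps$. Take an admissible policy with finite cost $J$, and let $T\to\infty$ along a sequence on which $\E|X(T)|$ is bounded.

Let $n_i(T)$ be the number of jobs sent to server $i$ by time $T$. Each decision is independent of the size of the job concerned. So the expected work sent to $i$ is $\E n_i(T)$, and a fraction $p$ of it is in large jobs. The work sent to any server $j$ is at most $q_jT+b|X(T)|$, and $\sum_j\E n_j(T)=\rho T$. Therefore $\E n_i(T)\ge(q_i-\eps)T-O(1)$. If $u_i(t)$ is the total rate at which server $i$ serves large jobs, it follows that
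\begin{equation}\label{large}
\E\int_0^Tu_i(t)\,dt\ge p(q_i-\eps)T-O(1).
\end{equation}

Let $H=\sqrt b$, and let $\bar u_i$, $\bar X_i$ be the averages of $u_i$, $X_i$ over a window $[s,s+H]$. The work $A$ brought by small jobs in the window has mean $(1-2\eps)H$ and variance at most $H$. All but at most $|X(s+H)|$ of it is served in the window, so $H\bar u_i\le H-A+|X(s+H)|$. Thus
\begin{equation}\label{left}
\E(\bar u_i-2\eps)^+\le H^{-1/2}+H^{-1}\E|X(s+H)|.
\end{equation}
Let $E_s$ be the event that some large job arrives or leaves in the window, so that $\int_0^{T-H}\PP(E_s)\,ds\le2H\eps T/b$. Outside $E_s$, either $\bar u_i=0$, or $X_iu_i\ge q_i$ throughout the window. In the latter case Jensen's inequality gives $\bar X_i\ge q_i/\bar u_i\ge q_i(4\eps-\bar u_i)/(4\eps^2)$. Since $u-2(u-2\eps)^+=\min(u,4\eps-u)\le2\eps$, in all cases
$$\bar X_i\ge\frac{q_i}{4\eps^2}\Big(\bar u_i-2(\bar u_i-2\eps)^+-2\eps1_{E_s}\Big).$$
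Take expectations, integrate over $s\in[0,T-H]$, divide by $T$, and use (\ref{large}) and (\ref{left}). In the limit,
$$J\ge\sum_i\frac{C_iq_i}{4\eps^2}\Big(p(q_i-\eps)-\frac2{\sqrt H}-\frac{2J}{H\min_jC_j}-\frac{4\eps^2}H\Big).$$
Solving for $J$ gives a bound valid for every admissible policy. Letting $b\to\infty$ proves the first claim. The second follows from Theorem \ref{main} with $w=\lceil\eps^{-2/3}\rceil$.
\end{proof}

\subsection{Random Allocation}

Routing with fixed probabilities leaves server $i$ a spare capacity $\delta_i$, where $\sum_i\delta_i=\eps$. When all $\delta_i>0$, its mean queue length is $q_i/\delta_i-1$ for every $G$. By the Cauchy--Schwarz inequality the cost is at least $(\sum_i\sqrt{C_iq_i})^2/\eps-\sum_iC_i$. In heavy traffic Theorem \ref{main} improves on every such policy by a factor of at least $(\sum_i\sqrt{C_iq_i})^2/\sum_iC_iq_i$, which is $I$ for identical servers with equal costs.

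\section{Numerical Results}

The table evaluates the sum over $i$ of the bound (\ref{bound}), rounded up, for identical servers. No simulation is involved. As the first row shows, the bound is useful only when the load is high enough.

\begin{center}
\begin{tabular}{cccccc}
$I$ & $\rho$ & $w$ & Pooled server & Our bound & Random allocation\\ \hline
2 & 0.99 & 56 & 99 & 258 & 198\\
10 & 0.99 & 43 & 99 & 645 & 990\\
10 & 0.999 & 165 & 999 & 3219 & 9990\\
10 & 0.9999 & 700 & 9999 & 19523 & 99990
\end{tabular}
\end{center}

\section{Conclusions and Future Work}

In heavy traffic, a dispatcher that knows the load can pool a fixed set of processor sharing servers uniformly over all size distributions. Three questions remain open. The lower bounds of Theorems \ref{second} and \ref{many} concern insensitive schemes, and we do not know whether $L^*=O(I+1/\eps)$ for identical servers. For unequal costs we have the order of $J^*$ but not its leading constant. Lastly, our proofs do not apply to the shortest queue rule or to the index policy of \cite{BP}, and bounds for these that are uniform in $G$ would be valuable.

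\section{Appendix}

\noindent\textbf{Proof of Theorem \ref{second}:}\\

\noindent Put $\Lambda=\log(1/\eps)$. By Lemmas \ref{lp} and \ref{structure}(2), we must show that the infimum of $\E[C\cdot V]$ over feasible laws with finite mean is $(\Gamma+o(1))\sqrt{\Lambda/(2\eps)}$.

The function $\psi$ is nonnegative, convex, Lipschitz, positively homogeneous, and unchanged by adding a multiple of $q$ to its argument. Moreover
\begin{equation}\label{cpsi}
C\cdot x=\psi(x)+(C\cdot q)\min_jx_j/q_j.
\end{equation}
Both bounds use the walk $Z_j=Z_0-\xi_1-\dots-\xi_j$, where the $\xi_j$ are independent copies of $\xi$. The vector $(Z_j-Z_0+jq)/\sqrt j$ converges in law to $W-|W|q$. Its second moments are bounded, so it also converges in the Wasserstein distance of order one. Hence, uniformly in $x$, as $j\to\infty$,
\begin{equation}\label{clt}
\E[\psi(Z_j)\mid Z_0=x]=\sqrt j\,\E\psi(x/\sqrt j+W)+o(\sqrt j).
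\end{equation}
We also have, uniformly in $x$,
\begin{equation}\label{var}
\E[(\psi(Z_j)-\psi(x))^2\mid Z_0=x]=O(j).
\end{equation}

\noindent\emph{Lower bound.} We may assume $\E[C\cdot V]\le\Gamma\sqrt{\Lambda/\eps}$, so that $\Delta:=\E(|V|+1)=O(\sqrt{\Lambda/\eps})$. Fix $\alpha\in(0,1/2)$ and let $K=\lfloor\alpha\Lambda/\eps\rfloor$. Then $\rho^{-K}=O(\eps^{-\alpha})$. Define
$$m(x)=\rho^{-|x|}f(x)/\eps,\qquad D(x)=\rho^{-|x|-1}d(x),$$
so that $Pm=m+D$. Summing this identity over $-1\le|x|<K$ gives
$$M:=\sum_{|x|=K}m(x)=\sum_{|x|<K}D(x)\ge\PP(|V|<K)=1-o(1).$$
Start the walk with the law $m/M$ on $\{|x|=K\}$. At each step $j\ge1$, mark the walk with probability $D(Z_j)/Pm(Z_j)$, where $0/0=1$, and let $\sigma$ be the first marked step. By induction on $j\ge1$, for $|x|=K-j$,
$$\PP(Z_j=x,\ \sigma>j)=m(x)/M,\qquad\PP(Z_j=x,\ \sigma=j)=D(x)/M.$$
In particular $\sigma\le K+1$, and $K+1-\sigma=|Z_\sigma|+1$.

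Let $h=1/(\eps\Lambda)$ and $B=\{|Z_\sigma|+1\le h\}$. Then
$$\PP(B^c)\le\frac{\rho^{-K}}M\,\PP(|V|+1>h)\le\frac{\rho^{-K}\Delta}{Mh}=O(\eps^{1/2-\alpha}\Lambda^{3/2})\to0.$$
Given $Z_0$, the variable $\psi(Z_{K+1})$ has mean at least $(\Gamma-o(1))\sqrt K$ by (\ref{clt}) and variance $O(K)$ by (\ref{var}). Centering it and applying the Cauchy--Schwarz inequality on $B^c$,
$$\E[\psi(Z_{K+1});B]\ge(\Gamma-o(1))\sqrt K\,\PP(B)-O\big(\sqrt{K\,\PP(B^c)}\big)=(\Gamma-o(1))\sqrt K.$$
On $B$ at most $h$ steps separate $\sigma$ from $K+1$. By the strong Markov property and (\ref{var}), replacing $Z_{K+1}$ by $Z_\sigma$ changes the left side by $O(\sqrt h)=o(\sqrt K)$. Since $d(x)\ge\rho^hD(x)$ when $|x|+1\le h$, and $\rho^h\to1$,
$$\E\psi(V)\ge\rho^hM\,\E[\psi(Z_\sigma);B]\ge(\Gamma-o(1))\sqrt K.$$
By (\ref{cpsi}), $C\cdot V\ge\psi(V)-O(1)$. All estimates are uniform in $f$, and $\alpha\uparrow1/2$ gives the lower bound.\\

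\noindent\emph{Upper bound.} We move a tube far from the origin and extend it downwards with no slowing, by the recursion that underlies the finite buffer policies of \cite{BJP}.

Let $f^0=f_w$ with $w=\lceil\pi\sqrt{2/\eps}\,\rceil$, and let $d^0$, $Y^0$, $V^0$ correspond to it. For small $\eps$ we have $\E(|V^0|+1)\le\E|Y^0|\le3/\eps$. With $k_0=\lceil6/\eps\rceil$, Markov's inequality and Lemma \ref{structure}(1) give
$$\beta:=\PP(|Y^0|=k_0)\ge\eps\rho^{k_0}/2\ge c\eps$$
for a constant $c>0$. Fix $\alpha>1/2$ and $b\in\R^I$. Put
$$K=\lceil\alpha\Lambda/\eps\rceil,\qquad z_i=\lfloor Kq_i+b_i\sqrt K\rfloor,\qquad K'=|z|+k_0.$$
For small $\eps$ we have $z\in\N^I$ and $K\le K'=(1+o(1))K$. Define $\tilde f(x)=f^0(x-z)$ for $|x|\ge K'$, then $\tilde f(x)=P\tilde f(x)/\rho$ recursively for $x\in\N^I$ with $|x|<K'$, and $\tilde f=0$ outside $\N^I$. This function is summable and satisfies (\ref{feasible}). Its normalization is feasible with finite mean, and has defect proportional to $\tilde d=(P\tilde f-\rho\tilde f)/\eps$.

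For $|x|\ge K'$ we have $\tilde d(x)=d^0(x-z)$, so these points contribute $O(K)$ to $\sum_x(C\cdot x)\tilde d(x)$. Start the walk from $z+Y^0$ conditioned on $|Y^0|=k_0$, and now let $\sigma\le K'+1$ be its first exit time from $\N^I$. The recursion gives $\tilde f(x)=\beta\rho^{-j}\PP(Z_j=x,\sigma>j)$ for $|x|=K'-j$. Hence for $|x|<K'$,
$$\tilde d(x)=A\rho^{|x|+1}\PP(Z_\sigma=x),\qquad A:=\beta\rho^{-K'}/\eps\ge c\eps^{-\alpha}.$$
By Jensen's inequality $\psi(Z_j)$ is a submartingale. By (\ref{fw}), $Z_0$ differs from $b\sqrt K$ by a multiple of $q$ and an error $O(w)=o(\sqrt K)$. So (\ref{clt}) gives
$$\E\psi(Z_\sigma)\le\E\psi(Z_{K'+1})=\sqrt K\,(\E\psi(b+W)+o(1)).$$
One coordinate of $Z_\sigma$ is $-1$, so $C\cdot Z_\sigma\le\psi(Z_\sigma)$ by (\ref{cpsi}). It follows that $\E(|Z_\sigma|+1)=O(\sqrt K)$ and $\E\rho^{|Z_\sigma|+1}\to1$. The mass of $\tilde d$ is thus at least $(1-o(1))A$, and
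$$\E[C\cdot V]\le\frac{A\,\E\psi(Z_\sigma)+O(K)}{(1-o(1))A}\le\sqrt K\,(\E\psi(b+W)+o(1)),$$
because $\sqrt K\eps^\alpha\to0$. Let $\alpha\downarrow1/2$ and minimize over $b$.\hfill$\square$

\bigskip

\noindent\textbf{Proof of Theorem \ref{graph}:}\\

\noindent Lemma \ref{mm1} still applies, so only the upper bound is needed. Let $w=\lceil\eps^{-2/3}\rceil$. Pairs $(k,i)$ range over the edges of the graph. The state is $x=(x_{ki})$, with rows $x_k$ and server totals $n_i=\sum_kx_{ki}$. Let $m_k$ be the function of Lemma \ref{sine} with weights $(a_{ki})_i$ and $\eta=0$. For $\zeta>0$ let $\hat m_k=m_k+\zeta$. Then
$$Q_k(x_k):=\sum_ia_{ki}\hat m_k(x_k+e_i)\ge a_k\hat m_k(x_k).$$
Define
$$B(x)=\prod_i\Big(n_i!\prod_k\frac{(a_{ki}/q_i)^{x_{ki}}}{x_{ki}!}\Big),\qquad f(x)\propto\rho^{|x|}B(x)\prod_k\hat m_k(x_k),$$
$$r_{ki}(x)=\frac{a_{ki}\hat m_k(x_k+e_i)}{Q_k(x_k)},\qquad\phi_{ki}(x+e_{ki})=q_i\,\frac{x_{ki}+1}{n_i+1}\,\frac{a_k\hat m_k(x_k)}{Q_k(x_k)}.$$
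Here $r_{ki}$ is the routing probability of stream $k$, and $\phi_{ki}$ is shared equally by the jobs of stream $k$ at server $i$. Substitution shows that
$$\rho a_kr_{ki}(x)f(x)=\phi_{ki}(x+e_{ki})f(x+e_{ki}).$$
This is the balance equation of \cite{Zachary} with one class for each edge, so the scheme is insensitive. In state $x$ no job at server $i$ is served faster than $q_i/n_i$, so the proof of Lemma \ref{shadow} applies.

The sum of $B$ over $|x|=j$ is a polynomial in $j$, and $m_k(x_k)\le c'|x|e^{c'|x|/w^2}$ for a constant $c'$. Since $w^{-2}=o(\eps)$, for small $\eps$ the law $f$ is well defined and its mean is finite and continuous as $\zeta\downarrow0$. It remains to show that $\limsup\eps\E|Y|\le1$ when $Y$ has the law $f$ with $\zeta=0$.

For fixed $c>0$ let $z=1-c\eps$ and $\Xi(c)=\sum_xz^{|x|}B(x)\prod_km_k(x_k)$. Insert the identity $n!(z/q_i)^n=(q_i/z)\int_0^\infty e^{-q_is/z}s^nds$ and the definition of $m_k$, and sum over $x$. With $N(y)$ denoting a Poisson variable of mean $y$, we find that $\Xi(c)$ is $\prod_i(q_i/z)$ times
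$$\int_{s,t\ge0}\exp\Big(-\frac{c\eps}z\sum_iq_is_i+\kappa\sum_ka_kt_k\Big)\prod_{k,i}\E\,g\big(N(a_{ki}s_i)-va_{ki}t_k\big)\,ds\,dt.$$
Substitute $s_i=u/\eps+w\sigma_i$ with $\sigma_1=0$, and $vt_k=u/\eps+w\tau_k$. The Jacobian is a constant that does not depend on $c$. We have $\eps w\to0$ and $\kappa/\eps\to0$, and the Poisson fluctuations are of order $\eps^{-1/2}=o(w)$. So for $u>0$ the integrand converges to
$$e^{-cu}\prod_{k,i}g_0\big(a_{ki}(\sigma_i-\tau_k)\big),\qquad g_0(y)=\sin(\pi y)1\{0\le y\le1\}.$$
Chernoff's bound with parameter $\pm1/w$ gives
$$\E\,g(N(y)-y')\le\PP(y'\le N(y)\le y'+w)\le\exp\big(1-|y-y'|/w+y/w^2\big).$$
Also $vt_k\le s_i+w|\sigma_i-\tau_k|$ on each edge, and $\kappa=O(w^{-2})=o(\eps)$. For small $\eps$ the integrand is therefore at most a constant times
$$\exp\Big(-\frac{cq_1u}2-\frac12\sum_{k,i}a_{ki}|\sigma_i-\tau_k|\Big).$$
This is integrable, because the graph is connected and $\sigma_1=0$. By dominated convergence the integral in the new variables tends to $\gamma/c$, where $\gamma$ does not depend on $c$. Further, $\gamma>0$, since the limiting integrand is positive near $\sigma_i=0$, $\tau_k=-1/2$. Hence
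$$\E\Big[\Big(\frac{1-c\eps}{1-\eps}\Big)^{|Y|}\Big]=\frac{\Xi(c)}{\Xi(1)}\to\frac1c.$$
For $c<1$, Jensen's inequality yields $\limsup\eps\E|Y|\le\log(1/c)/(1-c)$. Let $c\uparrow1$.\hfill$\square$

\end{document}
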